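# Private Search on Linearly Coded Records: Asymptotically, Only Replicas Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private search, a user finds all records of a dataset whose values lie in a secretly chosen $M$-subset of an alphabet of size $K$. For uniform i.i.d. records replicated at $N$ non-colluding servers, the capacity is known to approach $1-1/N$ as $K$ grows. We ask what happens when the records are stored with a linear erasure code. The number of servers is fixed, all $M$-subsets are allowed, and retrieval is by an arbitrary single-round scheme. For every fixed linear code and every $M$, the asymptotic (large $K$) capacity depends only on how many servers can recover each record on their own. It is the harmonic mean of $1-1/r$ over these replica counts $r$ if all of them are at least two, and zero otherwise. In particular, it is zero for every fixed linear MDS code of dimension at least two. We also find the optimal asymptotic tradeoff between storage and download over all linear codes of any length. Uncoded storage attains it, and a positive asymptotic rate requires twice the size of the dataset. The linearity of the storage cannot be dropped from this result.

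## I. Introduction

Large datasets are commonly stored with erasure codes, which provide redundancy at a fraction of the cost of replication. A private search service would have to run on such storage. In the private search problem of Chen, Wang and Jafar [1], a dataset consists of $L$ independent records, uniform over an alphabet of size $K$. A user picks $M$ alphabet symbols and wants the positions of the records that match one of them. None of the $N$ servers may learn anything about the chosen symbols. The capacity is the largest number of desired bits obtained per downloaded bit as $L\to\infty$. It is shown in [1] that the capacity tends to $1-1/N$ as $K\to\infty$ if every server holds the whole dataset. Our goal is to determine how much of this capacity remains when the records are linearly coded.

Private information retrieval (PIR) suggests that much of it should. With an $(N,T)$ MDS code, the capacity of PIR with many messages tends to $1-T/N$ [4], [5], and the journal version of [1] also treats MDS-coded servers [2]. In the coded PIR model, however, the objects being encoded are the messages, which for search are precomputed search results. If the records are encoded instead, each message is a nonlinear function of the stored symbols.

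Private computation of nonlinear functions on coded data was studied by Karpuk [6], Raviv and Karpuk [7], and Obead, Lin, Rosnes and Kliewer [8]. Their schemes exploit the low degree of the desired polynomial, whereas the degree of an equality test grows with $K$. The converse in [8] is the coded analogue of the bound in [1], and for messages of equal entropy it never goes below $1-T/N$. Without privacy, Blackwell and Wootters [9] give bandwidth lower bounds for computing quadratic functions on Reed–Solomon coded data. Closest in form to our answer is the theorem of Attia, Kumar and Tandon [10], who found the storage–download tradeoff of PIR with independent messages under the *assumption* of uncoded storage. In PIR, linear codes improve on their curve. We show that in private search they asymptotically do not.

The results below concern single-round schemes with $N$ fixed, and they place no linearity requirement on the answers. We first prove a converse for linear storage (Theorem 1). Together with a known scheme for replicated data (Theorem 2), it gives the asymptotic capacity of every fixed linear code (Theorem 3). Parity symbols contribute nothing unless they let a single server recover a whole record. We then optimize over all linear codes with a given storage overhead (Theorem 4), and find that the asymptotic capacity jumps from $0$ to $1/2$ at overhead two. Finally, for exact search we compare MDS coding of the records, where the rate decays at least polynomially in $K$ (Proposition 1), with MDS coding of a search index, where it does not decay (Proposition 2).

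The converse evaluates a scheme on an $N$-dimensional array of datasets, arranged so that server $n$ sees no change along direction $n$. This construction is related to the cube argument of Babai, Nisan and Szegedy [11] and the copy method of Zhang and Yeung [12]. The order in which the array is revealed is suggested by the structure theory of exchangeable arrays [13]. Privacy enters through an entropy increment argument in the style of [14]. No result from [11]–[14] is needed in the proofs.

*Notation:* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $A_{[N]}=(A_1,\dots,A_N)$. Logarithms are to base two, and $H_2$ is the binary entropy function. The support of a vector $\omega$ is $\operatorname{supp}(\omega)=\{n:\omega_n\ne0\}$.

## II. Problem Statement

### A. Private Search

The dataset $\Delta=(\Delta_1,\dots,\Delta_L)$ is uniform on $\mathcal U^L$, where $|\mathcal U|=K$. Fix $1\le M<K$, and let $\theta$ index the $M$-subsets $S_\theta$ of $\mathcal U$. The case $M=1$ is exact search. The message $W_\theta\in\{0,1\}^L$ has $W_\theta(l)=1$ precisely when $\Delta_l\in S_\theta$. Thus
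$$H(W_\theta)=Lh,\qquad h\triangleq H_2(M/K)\ge\frac{\log K}{K}.\tag{1}$$

There are $N\ge2$ servers, and server $n$ stores $E_n(\Delta)$. To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}_{[N]}$ from finite sets, independently of $\Delta$. Server $n$ returns an answer $A_n^{[\theta]}$ determined by $Q_n^{[\theta]}$ and $E_n(\Delta)$. We require the following.

- **Privacy.** For each $n$, the distribution of $Q_n^{[\theta]}$ does not depend on $\theta$.
- **Correctness.** For each $\theta$, $H(W_\theta\mid A^{[\theta]}_{[N]},Q^{[\theta]}_{[N]})=o(L)$ as $L\to\infty$.

The possible answers to each query form a prefix-free set. The expected total download therefore satisfies
$$D\ge\sum_{n=1}^N H(A_n^{[\theta]}\mid Q_n^{[\theta]}).\tag{2}$$
By privacy, neither side depends on $\theta$. The rate is $Lh/D$. The capacity is the supremum of the rates achievable as $L\to\infty$, or zero if no scheme exists. The limit $K\to\infty$ is taken afterwards, and $M$ may depend arbitrarily on $K$.

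### B. Linear Storage

A storage code is *linear* if $\mathcal U$ is an abelian group and each $E_n$ is a group homomorphism on $\mathcal U^L$. This includes scalar and vector linear codes over finite fields. The *overhead* of a code is
$$\frac{\sum_n\log|E_n(\mathcal U^L)|}{L\log K}.$$

For a linear code, define the subgroups
$$\mathcal V_n=\ker E_n,\qquad \mathcal V_{n,l}=\{v(l):v\in\mathcal V_n\}\subseteq\mathcal U .$$
Then $H(\Delta_l\mid E_n(\Delta))=\log|\mathcal V_{n,l}|$. Server $n$ is a *replica* of record $l$ if it can recover that record alone, that is, if $|\mathcal V_{n,l}|=1$. Let $r_l$ be the number of replicas of record $l$. For $\kappa\le K$, the code has *gap* $\kappa$ if each $|\mathcal V_{n,l}|$ is either $1$ or at least $\kappa$. For example, every $\mathbb F_K$-linear code has gap $K$.

A *fixed code* over $\mathbb F_q$ groups the records into stripes of $k$ records and splits each record into $f$ fragments in $\mathbb F_q^b$. Each server stores a prescribed list of $\mathbb F_q$-linear combinations of the $kf$ fragments of every stripe. The alphabet size $K=q^{bf}$ grows with $b$, while $q$, $k$, $f$ and the coefficients stay fixed. The code acts identically on the $b$ coordinates of the fragments. Hence it has gap $q^b$, and the replica counts $r_1,\dots,r_k$ within a stripe do not depend on $b$.

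We write $C_{\mathcal E}(K,M)$ for the capacity with a fixed code $\mathcal E$. We write $C_{\rm lin}(K,M,N,\sigma)$ for the capacity when the group and the linear code can be chosen freely for each $L$, with overhead at most $\sigma$.

## III. Results

The results are stated here and proved in Section IV.

### A. A Converse for Linear Storage

For $0<\epsilon\le1$, define
$$\alpha_\epsilon(r)=\begin{cases}1/\epsilon,& r\in\{0,1\},\\ 1/(r-1),& r\ge2.\end{cases}$$

**Theorem 1.** *For every $N\ge2$ and $\epsilon\in(0,1]$ there is a constant $\kappa=\kappa(N,\epsilon)$ with the following property. Let $K\ge\kappa$, let $M$ and $L$ be arbitrary, and let the storage be linear with gap $\kappa$. Every private scheme with $H(W_\theta\mid A^{[\theta]}_{[N]},Q^{[\theta]}_{[N]})\le Lh/\kappa$ for all $\theta$ satisfies*
$$\frac{D}{Lh}\ \ge\ 1+\frac1L\sum_{l=1}^L\alpha_\epsilon(r_l)-\epsilon.\tag{3}$$

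The constant $\kappa$ given by the proof is very large. It is independent of $L$, $M$ and the code, which is what the asymptotic results require.

### B. An Achievable Rate for Replicated Records [3]

**Theorem 2** (Sun and Jafar [3, Section 7]; see also [1, Theorem 2])**.** *If $r\ge2$ servers each hold all records, then the rate $1-1/r$ is achievable for every $K$ and $M$.*

### C. Asymptotic Capacity of a Fixed Code

**Theorem 3.** *Let $\mathcal E$ be a fixed code with replica counts $r_1,\dots,r_k$. Then, uniformly in $M$,*
$$\lim_{K\to\infty}C_{\mathcal E}(K,M)=\begin{cases}\left(\dfrac1k\displaystyle\sum_{i=1}^k\frac{r_i}{r_i-1}\right)^{-1},&\text{if all }r_i\ge2,\\[3mm] 0,&\text{otherwise.}\end{cases}\tag{4}$$

Full replication gives the value $1-1/N$ of [1]. In an MDS code of dimension $T\ge2$, any two servers hold independent contents. No record then has two replicas, so the limit is zero. As another example, suppose that five servers store $x_1,x_1,x_2,x_2,x_1+x_2$ for each stripe $(x_1,x_2)$. The limit is $1/2$, exactly as if the fifth server were absent.

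### D. The Storage–Download Tradeoff

Let $\psi$ be the function on $[2,N]$ that equals $r/(r-1)$ at each integer $r$ and is affine between consecutive integers.

**Theorem 4.** *For fixed $N\ge2$ and $\sigma\in[1,N]$, uniformly in $M$,*
$$\lim_{K\to\infty}C_{\rm lin}(K,M,N,\sigma)=\begin{cases}0,&\sigma<2,\\ 1/\psi(\sigma),&\sigma\ge2.\end{cases}\tag{5}$$
*Uncoded storage attains this limit.*

There is no gap assumption here, and the code may mix all $L$ records. The right side of (5) is the many-message limit of the uncoded PIR tradeoff of [10].

### E. Coding the Records versus Coding an Index

For exact search, the vanishing of the capacity has an explicit form.

**Proposition 1.** *Let $M=1$. If the storage is linear with gap $\kappa$ and no record has two replicas, then every achievable rate is at most $4N/\lfloor\kappa^{1/N}\rfloor$.*

Thus an $\mathbb F_K$-linear MDS code of dimension at least two gives capacity $O(K^{-1/N})$ for fixed $N$. The outcome is different if the MDS code is applied to a compressed index. The next statement is a direct application of coded PIR (compare [2]), included to show the role of linearity.

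**Proposition 2.** *For $T\in[N-1]$, there is a storage code, not required to be linear, with overhead at most $\frac NT\left(1+\frac{2}{\log K}\right)$ that supports the rate*
$$\left(1-\frac TN\right)\frac{\log(K/M)}{\log K+2}.$$

For example, take $N=3$ and $M=1$. With overhead tending to $3/2$, a coded index supports a rate tending to $1/3$. With the same overhead, the rate of every linear code of the records tends to zero.

## IV. Proofs

### A. Proof of Theorem 1

We begin by showing that a random search gives nearly independent results on distinct translates of a record.

**Lemma 1.** *For all $t,g\ge1$ there is a constant $c(t,g)$ such that the following holds for $K\ge2g$. Let $u_1,\dots,u_g\in\mathcal U$ be distinct. Let $x$ be uniform on $\mathcal U$ and let $S_1,\dots,S_t$ be uniform $M$-subsets, all independent. Then the array $B=(\mathbf 1[x+u_i\in S_a])_{a\in[t],\,i\in[g]}$ satisfies*
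$$H(B\mid S_1,\dots,S_t)\ge tgh-c(t,g)/K .$$

*Proof.* Put $\gamma=M/K$. For a binary array $y$, let $\pi(y)$ be its probability under independent Bernoulli$(\gamma)$ entries. Let $P_S$ be the law of $B$ given the sets. Each entry is Bernoulli$(\gamma)$ under $P_S$. By Jensen's inequality,
$$tgh-H(B\mid S_{[t]})=\mathbb E\sum_yP_S(y)\log\frac{P_S(y)}{\pi(y)}\le\log\mathbb E\sum_y\frac{P_S(y)^2}{\pi(y)} .$$
Let $x'$ be an independent copy of $x$. Since the sets are independent, the last expectation equals $\mathbb E\,\beta(x,x')^t$, where
$$\beta(x,x')=\sum_{y\in\{0,1\}^g}\frac{\Pr_{S_1}\big(\mathbf 1[x+u_i\in S_1]=\mathbf 1[x'+u_i\in S_1]=y_i\ \ \forall i\big)}{\pi(y)} .$$

Set $\lambda=\prod_{i=0}^{2g-1}(1-i/K)^{-1}$. On any list of at most $2g$ distinct points, a uniform $M$-subset shows a given pattern $y$ with probability at most $\lambda\pi(y)$. This follows by bounding the falling factorials of $M$ and $K-M$ by the corresponding powers.

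Consequently $\beta\le\lambda$ when the $2g$ points $x+u_i$, $x'+u_i$ are distinct, and $\beta\le2^g\lambda$ always. The points fail to be distinct with probability at most $g^2/K$. The entropy deficit is thus at most
$$t\log\lambda+\log\left(1+g^22^{gt}/K\right)\le c(t,g)/K.\qquad\square$$

**The array of datasets.** Let $X$ be uniform on $\mathcal U^L$. For $n\in[N]$ and $i\ge0$, let $V_{n,i}$ be uniform on $\mathcal V_n$. Take all these variables to be independent. For each vector $\omega$ of $N$ nonnegative integers, put
$$\Delta^\omega=X+\sum_{n=1}^NV_{n,\omega_n}.\tag{6}$$
Each $\Delta^\omega$ is uniform, and we identify $\Delta$ with $\Delta^{(0,\dots,0)}$. The array has three properties.

- **(P1)** Its law is unchanged by permuting the index values in any one direction.
- **(P2)** The stored content $E_n(\Delta^\omega)$ does not involve the variables $V_{n,i}$, and so does not depend on $\omega_n$.
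- **(P3)** If server $n$ is a replica of record $l$, then $\Delta^\omega_l$ does not depend on $\omega_n$.

Let $p=2^N$. List the subsets of $[N]$ in order of nondecreasing size as $\mathcal R_1=\emptyset,\dots,\mathcal R_p=[N]$. For $j\in[0:p]$, put $\mathcal F_j=\{\mathcal R_{j+1},\dots,\mathcal R_p\}$. This family is closed under taking supersets. A record belongs to *class* $j$ if its set of replicas is $\mathcal R_j$. Let $L_j$ be the size of class $j$, and let $L_{\le j}=L_1+\dots+L_j$.

Fix an integer $m$, to be chosen later, and draw $m_1,\dots,m_N$ independently and uniformly from $[m]$. For a function $Y$ on $\mathcal U^L$, define the side information
$$Z_j(Y)=\Big(Y(\Delta^\omega):\ \omega\in\textstyle\prod_n[0:m_n],\ \operatorname{supp}(\omega)\in\mathcal F_j\Big).$$
Then $Z_p(Y)$ is empty, $Z_{j-1}(Y)$ contains $Z_j(Y)$, and $Z_0(Y)$ contains $Y(\Delta)$.

Once the search indices and queries are fixed, messages and answers are functions on $\mathcal U^L$. A function written without an argument is evaluated at $\Delta$. If $W_\theta$ is a component of $Y$, then
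$$Z_j(Y)\text{ determines }W_\theta\text{ on all classes }i>j.\tag{7}$$
To see this, apply (P3) with $\omega$ equal to the indicator vector of $\mathcal R_i$.

*Convention.* Below, search indices, queries and the functions $Y$ are chosen at random, independently of the array and of $m_{[N]}$. Every entropy is computed with these choices and $m_{[N]}$ fixed, and is then averaged over them.

The next lemma complements (7). It says that $Z_j(Y)$ reveals almost nothing about the messages on the remaining classes.

**Lemma 2.** *For all $N$, $m$ and $\eta>0$ there is $\kappa$ such that the following holds if $K\ge\kappa$ and the code has gap $\kappa$. Let $t\le m$, and let $\theta_1,\dots,\theta_t$ be independent and uniform. Let $Y$ be a random function whose components include $W=(W_{\theta_1},\dots,W_{\theta_t})$. Then for every $j$,*
$$H(W\mid Z_j(Y))\ge thL_{\le j}-\eta H(Y).$$

*Proof.* Write $Z_i=Z_i(Y)$, and let $W^{(i)}$ be the restriction of $W$ to class $i$. By the chain rule and (7),
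$$H(W\mid Z_j)\ge\sum_{i\le j}H\big(W^{(i)}\mid W^{(i+1)},\dots,W^{(j)},Z_j\big)\ge\sum_{i\le j}H(W^{(i)}\mid Z_i).\tag{8}$$

Fix $i$ and an integer $s$. Put $J=[N]\setminus\mathcal R_i$ and $g=s^{|J|}$. For $v\in[m+1:m+s]^J$, replace the index $0$ by $v_n$ in each direction $n\in J$. By (P1), this turns $(W^{(i)},Z_i)$ into a pair $(W^{(i),v},Z_i^v)$ with the same law.

No member of $\mathcal F_i$ is contained in $\mathcal R_i$. Each point $\omega$ used in $Z_i$ therefore has $\omega_n\ne0$ for some $n\in J$, and its image does not depend on that $v_n$. So the $g$ tuples $Z_i^v$ together involve at most $(m+1)^Ng/s$ evaluations of $Y$. It follows that
$$H\big((W^{(i),v})_v\big)\le\frac{(m+1)^Ng}{s}H(Y)+g\,H(W^{(i)}\mid Z_i).\tag{9}$$

To bound the left side from below, condition on all the shifts $V_{n,i'}$. Different records then contribute independent terms. For a record $l$ of class $i$, the $g$ values being searched are $X_l+u_v$, where the $u_v$ are determined by the shifts.

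If $v_n\ne v'_n$, then $u_v-u_{v'}$ contains the summand $V_{n,v_n}(l)$. This summand is independent of the others and is uniform on at least $\kappa$ values, since $n$ is not a replica of $l$. Hence the $u_v$ are distinct with probability at least $1-g^2/\kappa$.

Take $\kappa\ge2s^N$, and let $c$ be the largest $c(t,g)$ with $t\le m$ and $g\le s^N$. Lemma 1 and (1) give
$$H\big((W^{(i),v})_v\big)\ge L_i\left(tgh\Big(1-\frac{g^2}{\kappa}\Big)-\frac{ch}{\log\kappa}\right).$$
Combining this with (8) and (9), and using $Lh\le H(Y)$, we obtain
$$H(W\mid Z_j)\ge thL_{\le j}-\left(\frac{p(m+1)^N}{s}+\frac{ms^{2N}}{\kappa}+\frac{c}{\log\kappa}\right)H(Y).$$
Choose first $s$ and then $\kappa$ so that the bracket is at most $\eta$. $\square$

Next, passing from $Z_j$ to $Z_{j-1}$ reveals little about the answer of a server outside $\mathcal R_j$.

**Lemma 3.** *Let $j\in[p]$ and $n\notin\mathcal R_j$, and let $A_n$ be a function of $E_n(\Delta)$. For any $Y$,*
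$$H(A_n\mid Z_j(Y))-H(A_n\mid Z_{j-1}(Y))\le H(A_n)/m .$$

*Proof.* For $i\ge0$, let the slice $P_i$ consist of the values $Y(\Delta^\omega)$ for which
$$\omega_n=i,\qquad \omega_{n'}\le m_{n'}\ \text{ for } n'\ne n,\qquad \operatorname{supp}(\omega)\cup\{n\}\in\mathcal F_j .$$
Then $Z_j(Y)$ contains $P_1,\dots,P_{m_n}$.

Adding $n$ to a member of $\mathcal F_{j-1}$ gives a member of $\mathcal F_{j-1}$ other than $\mathcal R_j$, hence a member of $\mathcal F_j$. So $Z_{j-1}(Y)$ is contained in $(P_0,\dots,P_{m_n})$.

Permuting the variables $V_{n,i}$ permutes the slices and, by (P2), leaves $A_n$ unchanged. The difference in the lemma is therefore at most
$$\frac1m\sum_{i=1}^m\Big(H(A_n\mid P_1,\dots,P_i)-H(A_n\mid P_1,\dots,P_{i+1})\Big),$$
where we have written out the average over $m_n$. The sum telescopes and is at most $H(A_n)$. $\square$

**Using privacy.** We now construct $Y$. A *session* consists of a uniform index $\theta$ and queries $Q_{[N]}$ drawn for that index. A *tree of depth $0$* is a single session. To draw a *tree of depth $d+1$*, first draw a root session. Then, for each $n$, attach $m$ conditionally independent trees of depth $d$, each conditioned on sending the same root query to server $n$ as the new root does.

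Let $Y^{(d)}$ be the function that lists the desired message and all $N$ answers of every session in a tree of depth $d$. Each attached subtree has the marginal law of a tree of depth $d-1$. By (2) and induction,
$$H(Y^{(d)})\le(Nm+1)^d(Lh+D).$$

Set
$$\delta=\frac{Lh+D}{m},\qquad \eta=\frac{1}{m(Nm+1)^m},$$
and take $\kappa\ge m$ large enough for Lemma 2. Then $\eta H(Y^{(d)})\le\delta$ for all $d\le m$. Finally, draw $d$ uniformly from $[0:m-1]$ and put $Z_j=Z_j(Y^{(d)})$. From now on, $\theta$ and $A_{[N]}$ refer to the root session.

**Lemma 4.** *For all $n$ and $j$, $\ I(A_n;W_\theta\mid Z_j)\le3\delta$.*

*Proof.* For fixed $d$, let $\Psi(d)=H(A_n\mid Z_j(Y^{(d)}))$. Consider a tree of depth $d+1\le m$, and write $Z^*=Z_j(Y^{(d+1)})$.

The $m$ subtrees attached through server $n$ all have the same root answer $A_n$ as the whole tree. Let their root indices be $\theta_1,\dots,\theta_m$. By privacy, conditioning on the query to server $n$ does not change the law of an index. These indices are therefore independent and uniform. By (7) and Lemma 2,
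$$\begin{aligned}\sum_{a=1}^mI(A_n;W_{\theta_a}\mid Z^*)&\le mhL_{\le j}-H(W_{\theta_1},\dots,W_{\theta_m}\mid A_n,Z^*)\\&\le mhL_{\le j}-H(W_{\theta_1},\dots,W_{\theta_m}\mid Z^*)+H(A_n)\\&\le\delta+D\ \le\ 2m\delta .\end{aligned}$$

Each subtree has the law of a tree of depth $d$, and $Z^*$ contains its side information. Hence
$$H\big(A_n\mid W_\theta,Z_j(Y^{(d)})\big)\ge\frac1m\sum_{a=1}^mH(A_n\mid W_{\theta_a},Z^*)\ge\Psi(d+1)-2\delta .$$
At depth $d$, the mutual information in the lemma is thus at most $\Psi(d)-\Psi(d+1)+2\delta$. Its average over $d$ is at most $\Psi(0)/m+2\delta\le3\delta$. $\square$

**Completing the proof.** Define
$$F_j=\sum_{n=1}^NH(A_n\mid Z_j),\qquad G_j=H(A_{[N]}\mid W_\theta,Z_j).$$
We have $F_0=G_0=0$ and $F_p\le D$, and $G_j$ is nondecreasing in $j$.

The hypothesis of the theorem gives $H(W_\theta\mid A_{[N]})\le\delta$. Together with Lemma 2 for $t=1$, this yields
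$$F_j\ge H(A_{[N]}\mid Z_j)=G_j+I(A_{[N]};W_\theta\mid Z_j)\ge G_j+hL_{\le j}-2\delta.\tag{10}$$

For $n\in\mathcal R_j$, Lemma 4 gives
$$\begin{aligned}H(A_n\mid Z_j)-H(A_n\mid Z_{j-1})&\le3\delta+H(A_n\mid W_\theta,Z_j)-H(A_n\mid W_\theta,Z_{j-1})\\&=3\delta+I(A_n;Z_{j-1}\mid W_\theta,Z_j)\\&\le3\delta+G_j-G_{j-1}.\end{aligned}$$
For $n\notin\mathcal R_j$, Lemma 3 bounds the same difference by $\delta$. Summing over the servers,
$$F_j-F_{j-1}\le|\mathcal R_j|\,(G_j-G_{j-1})+3N\delta.\tag{11}$$

Put $\Gamma=3Np+2$. Summing (11) over the first $j$ classes and using (10), we get
$$hL_{\le j}\le\sum_{i\le j}(|\mathcal R_i|-1)(G_i-G_{i-1})+\Gamma\delta.\tag{12}$$

Let $a_j=\alpha_\epsilon(|\mathcal R_j|)$ and $a_{p+1}=0$. This sequence is nonincreasing, $a_1=1/\epsilon$, and $a_i(|\mathcal R_i|-1)\le1$. Multiply (12) by $a_j-a_{j+1}$ and sum over $j\in[p]$ to obtain
$$h\sum_{i=1}^pa_iL_i\le G_p+\Gamma\delta/\epsilon .$$
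By (10) with $j=p$,
$$D\ge Lh+h\sum_{l=1}^L\alpha_\epsilon(r_l)-(2+\Gamma/\epsilon)\,\delta .$$

If $D>(1+1/\epsilon)Lh$, then (3) holds trivially. Otherwise $\delta\le(2+1/\epsilon)Lh/m$, and (3) follows for any
$$m\ge(2+\Gamma/\epsilon)(2+1/\epsilon)/\epsilon .$$
This choice of $m$, and hence $\kappa$, depends only on $N$ and $\epsilon$. $\blacksquare$

### B. Proof of Theorem 3

Suppose that all $r_i\ge2$. For each $i\in[k]$, apply Theorem 2 to the records in position $i$ of the stripes, using their $r_i$ replicas. Use independent randomness for different $i$. The combined scheme is private and achieves the rate in (4).

For the converse, fix $\epsilon$. Once $q^b\ge\kappa(N,\epsilon)$, Theorem 1 applies to every correct sequence of schemes for all large $L$. Therefore
$$\frac{1}{C_{\mathcal E}(K,M)}\ge1+\frac1k\sum_{i=1}^k\alpha_\epsilon(r_i)-\epsilon .$$
As $\epsilon\to0$, the right side tends to $\frac1k\sum_i r_i/(r_i-1)$ if all $r_i\ge2$, and to infinity otherwise. $\blacksquare$

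### C. Proof of Theorem 4

For $\sigma\ge2$, store each record at $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$ servers, with the average number of copies at most $\sigma$ and tending to $\sigma$. Applying Theorem 2 to the two groups gives the rate $1/\psi(\sigma)$.

For the converse, fix $\epsilon\le1/2$, let $\kappa=\kappa(N,\epsilon)$, and let $K\ge\kappa$. Given any linear code, enlarge it as follows. While some pair $(n,l)$ has $1<|\mathcal V_{n,l}|<\kappa$, give record $l$ to server $n$ and recompute the kernels.

Each step preserves linearity and adds less than $\log\kappa$ bits of storage. No pair is treated twice. The final code has gap $\kappa$, and every scheme for the original code still works with it. A server needs $\log K$ bits for each record of which it is a replica. The final replica counts therefore satisfy
$$\frac1L\sum_lr_l\le\sigma_K\triangleq\sigma+\frac{N\log\kappa}{\log K}.$$

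Let $\ell$ be a nonincreasing affine function with $\ell(r)\le1+\alpha_\epsilon(r)$ for all $r\in[0:N]$. Theorem 1 gives
$$\frac{1}{C_{\rm lin}(K,M,N,\sigma)}\ge\ell(\sigma_K)-\epsilon .$$

If $\sigma<2$, take $\ell(r)=(2-r)/(2\epsilon)$. If $\sigma\ge2$, take a supporting line of the convex function $\psi$ at $\sigma$, with slope in $[-1/2,0]$. This line is admissible because $\ell(1)\le\ell(0)\le3\le1+1/\epsilon$. In both cases, letting $K\to\infty$ and then $\epsilon\to0$ gives (5). $\blacksquare$

### D. Proof of Proposition 1

After relabeling the servers, there is a set $\Lambda$ of at least $L/N$ records that have no replica in $[N-1]$. Put $s=\lfloor\kappa^{1/N}\rfloor$ and $g=s^{N-1}$, and let $D_n=H(A_n\mid Q_n)$.

Choose distinct search values $y_1,\dots,y_s$. Draw one query for server $N$. By privacy, it can be completed to a correctly distributed query tuple for each $y_a$. All entropies below are conditioned on these queries.

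Let $W$ list the $s$ search results on $\Lambda$. For $n<N$, let $B_n$ list the $s$ answers of server $n$. Server $N$ gives the same answer in all $s$ searches, so
$$H(B_n)\le sD_n,\qquad H(W\mid B_{[N-1]})\le D_N+o(L).$$

Evaluate these functions on the array (6) at the $g$ points $\omega\in[s]^{N-1}\times\{0\}$. By (P2), only $g/s$ evaluations of each $B_n$ are needed. Thus
$$H\big((W(\Delta^\omega))_\omega\big)\le\frac gs\sum_{n<N}sD_n+gD_N+o(L)\le gD+o(L).\tag{13}$$

Now condition on the shifts, and write $\Delta_l^\omega=X_l+u_\omega$ for $l\in\Lambda$. The results for this record reveal $X_l$ whenever it equals one of the $sg$ values $y_a-u_\omega$. Each distinct such value contributes $(\log K)/K$ to their entropy.

Any two of these values coincide with probability at most $1/\kappa$. Since $sg\le\kappa$, the expected number of distinct values is at least $sg-\binom{sg}{2}/\kappa\ge sg/2$. Different records are independent given the shifts, so the left side of (13) is at least
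$$\frac LN\cdot\frac{sg}{2}\cdot\frac{\log K}{K}.$$
The claim follows from $H_2(1/K)\le2(\log K)/K$. $\blacksquare$

### E. Proof of Proposition 2

We use the following result of [5]. For equal-length files stored with a systematic $(N,T)$ MDS code, there is a single-round private scheme that downloads $N/(N-T)$ times the file length. Its queries are independent of the files, and it decodes correctly for all file contents.

For each alphabet symbol, form the indicator vector of the records equal to it. Since $KH_2(1/K)<\log K+2$, each vector can be compressed to a file of at most $L(\log K+2)/K$ bits, including padding, with vanishing error probability. Storing these $K$ files with the MDS code gives the stated overhead.

To search for $S_\theta$, retrieve the $M$ corresponding files with independent randomness, and add the decoded indicator vectors. The download is at most
$$\frac{ML(\log K+2)}{K(1-T/N)}.$$
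The stated rate follows from $h\ge(M/K)\log(K/M)$. $\blacksquare$

## V. Conclusion

For single-round private search with a fixed number of non-colluding servers, we determined the asymptotic capacity of every fixed linear storage code, and the best asymptotic capacity of linear storage at every overhead. In both cases only replicas matter. When $M\le K^{1-c}$ for a constant $c>0$ and $N\ge3$, a nonlinear index supports a positive asymptotic rate at overhead below two. We do not know whether any nonlinear storage code can do so when $M$ is proportional to $K$.
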